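# ON THE STATIONARY MARKOV PROCESSES FOR WHICH A RECURSIVE KERNEL DENSITY ESTIMATOR IS CONSISTENT

Claude

*Autonomous unpublished manuscript*

*Key words and phrases :* Recursive density estimation; Stationary Markov process; Strong mixing; $G_2$-condition; Almost invariant sets.

## Abstract

Deheuvels' recursive density estimator is shown to be strongly consistent, almost everywhere and in $L_1$, for every strongly mixing stationary Markov process with a marginal density. No mixing rate is needed, and the kernel and the non-increasing bandwidths need only satisfy the conditions of the independent case. For an ergodic aperiodic Markov process which is not strongly mixing, no estimator of any kind is $L_1$-consistent under all one-to-one recodings of the states. Among ergodic aperiodic Markov processes, Rosenblatt's $G_2$-condition is necessary and sufficient for convergence at every Lebesgue point, for all recodings and all such bandwidths.

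## 1. INTRODUCTION

Kernel estimation of the marginal density of a stationary Markov process goes back to Roussas (1969) and to Rosenblatt (1970), who introduced the $G_2$-condition for this purpose. Later work has controlled the dependence in several ways. Masry (1986), Tran (1989) and Györfi and Masry (1990) studied recursive estimators under conditions on the decay of mixing coefficients. Györfi (1981) and Györfi and Masry (1990) treated ergodic processes having conditional densities given the past. Yakowitz (1989) and Athreya and Atuncar (1998) relied on recurrence properties of the chain. Some restriction is unavoidable. Györfi and Lugosi (1992) showed that the kernel estimator can fail for an ergodic process, and Adams and Nobel (1998) showed that every estimator fails for some ergodic process.

For independent observations, the recursive estimator of Deheuvels (1974) has a complete theory. Devroye and Györfi (1985), p. 194, proved that its weak and strong consistency, almost everywhere and in $L_1$, are all equivalent to one condition on the bandwidths. For non-increasing bandwidths in $R^d$ the condition is $h_n\to0$ and $\sum h_n^d=\infty$. Mishra and Prakasa Rao (1995) carried the equivalence over to real stationary Markov processes, assuming the $G_2$-condition and $\sum_{i\le n}h_i\simeq n^r$ with $3/4<r<1$.

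The $G_2$-condition is unaffected by a one-to-one measurable recoding of the states. The theorem of Mishra and Prakasa Rao therefore holds in every system of coordinates in which there is a density. We ask which Markov processes have this property, and what the $G_2$-condition contributes to it.

This paper answers both questions for ergodic aperiodic processes. Theorem 3.1 proves the equivalence for every strongly mixing Markov process and all non-increasing bandwidths, with no mixing rate, Harris recurrence or transition density. Theorem 3.2 shows that without strong mixing no estimator whatever works for all recodings. This sharpens the $L_1$ form of the theorem of Adams and Nobel, since the process is now fixed in advance up to the naming of its states. Theorem 3.3 shows that the $G_2$-condition is exactly what is needed to replace "almost all $x$" by "every Lebesgue point $x$".

The proof of Theorem 3.1 has two steps. First, a strongly mixing Markov process satisfies the $G_2$-condition when it is watched at multiples of a fixed lag and only inside a suitable large set. This is related to the description of strong mixing as "$\rho$-mixing except on small sets" (Bradley (2005), Section 2.4), and we obtain it by the maximality argument which Marrakchi (2018) used for group actions. Second, the excursions outside the set, whose lengths are only known to have finite mean, are controlled by a deterministic inequality for kernel sums (Lemma 3.5). The converse results use an idea of Rosenblatt (1972).

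## 2. PRELIMINARIES

Let $\{\xi_n,-\infty<n<\infty\}$ be a strictly stationary Markov process on a standard Borel space $S$, with non-atomic marginal law $\pi$. For functions on $S$, the symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and var refer to $L_2(\pi)$. Put
$$(H_nu)(y)=E[u(\xi_n)\mid\xi_0=y],\qquad H=H_1,$$
and let $|H_n|_2$ be the norm of $H_n$ on the functions of mean zero. Let
$$\alpha(n)=\sup_{A,B}|P(\xi_0\in A,\xi_n\in B)-\pi(A)\pi(B)|.$$
By the Markov property this is the usual strong mixing coefficient.

**Definition 2.1.** The process satisfies the *$G_2$-condition* if $|H_m|_2<1$ for some $m$. It is *strongly mixing* if $\alpha(n)\to0$. It is *ergodic and aperiodic* if, for every $p\ge1$, the only solutions of $H_pu=u$ in $L_2(\pi)$ are constants.

We have
$$\alpha^2(n)\le v(n):=\sup_{0\le u\le1}\operatorname{var}(H_nu)\le\alpha(n).\tag{2.1}$$
The first bound is the Cauchy-Schwarz inequality. For the second, write $\operatorname{var}(H_nu)=\operatorname{cov}(H_nu(\xi_0),u(\xi_n))$ and integrate over level sets. Thus each property in Definition 2.1 implies the next.

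The observations are $X_i=\Phi(\xi_i)$, where $\Phi:S\to R^d$ is any measurable map for which $X_1$ has a density $f$.

**Definition 2.2.** Such a map $\Phi$ is a *recoding* if it is one-to-one outside a $\pi$-null set.

For a recoding, $\{X_n\}$ is itself a stationary Markov process, with the same $|H_n|_2$ and $\alpha(n)$. General maps $\Phi$ also cover hidden Markov models.

Write $|x|$ for the maximum norm. Throughout, $K$ is a bounded density on $R^d$ such that
$$\int\Gamma(x)dx<\infty,\quad\text{where }\Gamma(x)=\gamma(|x|),\quad\gamma(r)=\sup_{|y|\ge r}K(y),\tag{2.2}$$
and $h_1\ge h_2\ge\dots>0$. Deheuvels' estimator is
$$f_n(x)=\frac1{g(n)}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad g(n)=\sum_{i=1}^nh_i^d .$$

Finally put $\partial(A)=P(\xi_0\in A,\xi_1\notin A)$. Then $\partial(A^c)=\partial(A)$ by stationarity, and $\partial(A\cap B)\le\partial(A)+\partial(B)$.

## 3. MAIN RESULTS

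**Theorem 3.1 :** Let the Markov process $\{\xi_n\}$ be strongly mixing and let $X_1=\Phi(\xi_1)$ have a density $f$. Let $K$ be a bounded density satisfying (2.2), and let $\{h_n\}$ be positive and non-increasing. Then each of the following statements implies the others :

(A) $f_n(x)\to f(x)$ almost surely, for almost all $x$;

(B) $f_n(x)\to f(x)$ in probability, for almost all $x$;

(C) $h_n\to0$ and $g(n)\to\infty$;

(D) $\int|f_n-f|\to0$ almost surely;

(E) $\int|f_n-f|\to0$ in probability.

**Theorem 3.2 :** Let $\{\xi_n\}$ be ergodic and aperiodic but not strongly mixing. Let $\hat f_n(x;X_1,\dots,X_n)$, $n\ge1$, be any jointly Borel measurable estimators. Then there is a recoding, with values in $[0,1]^d$ and density $f\le2$, for which $\int|\hat f_n-f|$ does not tend to zero in probability.

**Theorem 3.3 :** (i) In the setting of Theorem 3.1, suppose that the $G_2$-condition and (C) hold. Then $f_n(x)\to f(x)$ almost surely at each Lebesgue point $x$ of $f$.

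(ii) Let $\{\xi_n\}$ be ergodic and aperiodic, and suppose that the $G_2$-condition fails. Then there are a recoding for which $f$ is the uniform density on $[-\frac12,\frac12]^d$, non-increasing bandwidths satisfying (C), and integers $n_k\to\infty$, such that $f_{n_k}(0)\to0$ in probability for every $K$.

Part (i) is a routine variance computation, and the substance of Theorem 3.3 is part (ii). For certain Harris chains, a related failure of the Borel-Cantelli property for nested sets was found by Dedecker, Merlevède and Rio (2019), Section 5.

The proofs rest on the following lemmas.

**Lemma 3.1 :** If $q$ is integrable and $L$ is either $K$ or $\Gamma$, then at each Lebesgue point $x$ of $q$,
$$h^{-d}\int L\Big(\frac{x-y}h\Big)q(y)dy\to q(x)\int L\quad\text{as }h\to0 .$$

**Proof :** See Stein and Weiss (1971), Chapter I, Theorem 1.25.

**Lemma 3.2 :** Assume (C). Let $0\le U_1\le U_2\le\cdots$ be random variables with $U_n=M_n+N_n$, where $EM_n^2=O(g(n))$ and $N_n/g(n)\to a$ a.s. Then $U_n/g(n)\to a$ a.s.

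**Proof :** This is the subsequence argument of Etemadi (1983). Let $n_l$ be the first $n$ with $g(n)\ge l^2$, so that $g(n_l)\sim l^2$. Chebyshev's inequality and the Borel-Cantelli lemma give $M_{n_l}/g(n_l)\to0$ a.s. The result follows because $U_n$ is monotone and $g(n_{l+1})/g(n_l)\to1$.

The next lemma is Cheeger's inequality (cf. Lawler and Sokal (1988)).

**Lemma 3.3 :** Let $Q$ be a symmetric probability measure on $S\times S$ with marginals $\pi$. Let $G\subset S$ and $\kappa>0$ be such that $Q(A\times(G\setminus A))\ge\kappa\pi(A)$ whenever $A\subset G$ and $\pi(A)\le1/2$. Then, for real $u\in L_2(\pi)$,
$$\inf_c\int_G(u-c)^2d\pi\le\kappa^{-2}\iint(u(y)-u(z))^2dQ .$$

**Proof :** Let $c$ be a median of $u$ on $G$, and let $w$ be $(u-c)^+$ or $(u-c)^-$. Apply the hypothesis to $G\cap\{w^2>t\}$ and integrate over $t>0$. This gives
$$\kappa\int_Gw^2d\pi\le\frac12\iint_{G\times G}|w^2(y)-w^2(z)|dQ\le\Big[\iint(w(y)-w(z))^2dQ\Big]^{1/2}\Big[\int_Gw^2d\pi\Big]^{1/2}.$$
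Hence $\kappa^2\int_Gw^2d\pi\le\iint(w(y)-w(z))^2dQ$. Add these inequalities for the two choices of $w$.

**Lemma 3.4 :** Suppose the process is ergodic and $\alpha(1)\le1/36$. Put $D(u)=\|u\|^2-\|Hu\|^2$. There is a set $G$ with $\pi(G^c)\le6\alpha(1)$ which has the following properties.

(a) For real $u\in L_2(\pi)$, $\ \inf_c\int_G(u-c)^2d\pi\le72D(u)$.

(b) If the real functions $\phi_1,\dots,\phi_n\in L_2(\pi)$ have mean zero and vanish outside $G$, then
$$E\Big[\sum_{i=1}^n\phi_i(\xi_i)\Big]^2\le288\sum_{i=1}^n\|\phi_i\|^2 .$$

(c) Let $T$ be the transition operator of the process watched at its successive visits to $G$. On the functions of mean zero in $L_2(\pi(\cdot\mid G))$, the norm of $T$ is at most $\beta=(71/72)^{1/2}$.

**Proof :** (a) Define $Q(A\times A')=\langle HI_A,HI_{A'}\rangle$. This is the law of two conditionally independent copies of $\xi_1$ given $\xi_0$. We have $\iint(u(y)-u(z))^2dQ=2D(u)$ and, by (2.1),
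$$Q(A\times A^c)=\pi(A)\pi(A^c)-\operatorname{var}(HI_A)\ge\pi(A)\pi(A^c)-\alpha(1).$$

Call $B$ a *trap* if $\pi(B)\le2/3$ and $Q(B\times B^c)\le\pi(B)/6$. A trap satisfies $\pi(B)/3-\alpha(1)\le\pi(B)/6$, and so $\pi(B)\le6\alpha(1)\le1/6$. The empty set is a trap, and so is the union of an increasing sequence of traps. Starting from the empty set, choose traps $B_{j+1}\supset B_j$ with measure within $1/j$ of the supremum over all traps containing $B_j$. Their union $B$ is a trap contained in no trap of larger measure. Put $G=B^c$.

If $A\subset G$ and $0<\pi(A)\le1/2$, then $A\cup B$ has measure at most $2/3$ and is not a trap. Therefore
$$Q(A\times(G\setminus A))\ge Q((A\cup B)\times(G\setminus A))-Q(B\times G)>\pi(A)/6 .$$
Lemma 3.3 with $\kappa=1/6$ gives (a).

(b) We use a duality estimate in the spirit of Kipnis and Varadhan (1986). Let $u_{n+1}=0$ and $u_i=\phi_i+Hu_{i+1}$. The second moment in question is
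$$V=\sum_i\big(\|\phi_i\|^2+2\langle\phi_i,Hu_{i+1}\rangle\big)=\sum_i\big(\|u_i\|^2-\|Hu_{i+1}\|^2\big)\ge\sum_iD(u_i).$$
It also equals $\sum_i(2\langle\phi_i,u_i\rangle-\|\phi_i\|^2)$. Since $\langle\phi_i,u_i\rangle=\int_G\phi_i(u_i-c)d\pi$ for every $c$, part (a) yields
$$V\le2\sum_i\|\phi_i\|\,(72D(u_i))^{1/2}\le2\Big(72V\sum_i\|\phi_i\|^2\Big)^{1/2}.$$
This is (b).

(c) It is enough to consider bounded $u$ on $G$ with $\int_Gu\,d\pi=0$. Let $\sigma$ be the first $i\ge0$ with $\xi_i\in G$, which is finite by ergodicity. Put $\tilde u(y)=E[u(\xi_\sigma)\mid\xi_0=y]$. On $G$ we have $\tilde u=u$ and $H\tilde u=Tu$, while $H\tilde u=\tilde u$ outside $G$. Hence (a) gives
$$\int_Gu^2d\pi\le72D(\tilde u)=72\int_G\big(u^2-(Tu)^2\big)d\pi ,$$
which proves (c).

**Lemma 3.5 :** For any points $y_1,\dots,y_N$ of $R^d$, not necessarily distinct,
$$\sum_{k=1}^\infty\int\Big[\min\Big\{1,\frac1{g(k)}\sum_{j=1}^N\Gamma\Big(\frac{x-y_j}{h_k}\Big)\Big\}\Big]^2dx\le8dN\int\Gamma .$$

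**Proof :** Put $\psi_k(z)=[\min\{1,z/g(k)\}]^2$. Let $\ell$ be one of the $2d$ linear forms $\pm u_1,\dots,\pm u_d$ on $R^d$. Let $\Gamma_\ell$ equal $\Gamma$ on the convex cone $\{u:\ell(u)=|u|\}$ and zero elsewhere. These cones cover $R^d$ and overlap in null sets. Also $\psi_k(\sum_\ell z_\ell)\le2d\sum_\ell\psi_k(z_\ell)$ for $z_\ell\ge0$. So it suffices to prove that
$$\sum_k\int\psi_k\Big(\sum_j\Gamma_\ell\Big(\frac{x-y_j}{h_k}\Big)\Big)dx\le4N\int\Gamma_\ell .\tag{3.1}$$

Number the points so that $\ell(y_1)\le\dots\le\ell(y_N)$. For $a_j\ge0$,
$$\psi_k\Big(\sum_ja_j\Big)=\sum_ja_j\int_0^1\psi_k'\Big(sa_j+\sum_{i<j}a_i\Big)ds .$$
Insert this in (3.1) and substitute $x=y_j+h_ku$ in the $j$-th term. The left side of (3.1) becomes
$$\sum_{j=1}^N\int\Gamma_\ell(u)\int_0^1\Big[\sum_k\frac{2h_k^dW_k}{g^2(k)}I(W_k<g(k))\Big]ds\,du,\tag{3.2}$$
where
$$W_k=s\Gamma_\ell(u)+\sum_{i<j}\Gamma_\ell\Big(u+\frac{y_j-y_i}{h_k}\Big).$$

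Only points $u$ of the cone contribute. For such $u$ and for $\ell(z)\ge0$, the function $t\mapsto\Gamma_\ell(u+tz)$ is non-increasing on $t\ge0$. Indeed it equals $\gamma(\ell(u)+t\ell(z))$ until the ray leaves the cone, and by convexity the ray does not return. Thus $W_k$ is non-increasing in $k$.

If $W_k\ge g(k)$ for all $k$, the bracket in (3.2) is zero. Otherwise let $r$ be the first $k$ with $W_k<g(k)$. Since $h_k^d/g^2(k)\le1/g(k-1)-1/g(k)$ for $k>r$, the bracket is at most
$$2W_r\sum_{k\ge r}\frac{h_k^d}{g^2(k)}\le\frac{4W_r}{g(r)}\le4 .$$
This proves (3.1).

**Lemma 3.6 :** Assume (C) and the hypotheses of Lemma 3.4. Let $B=G^c$, and let $f_B$ be the density of the measure $P(X_1\in\cdot\,,\ \xi_1\in B)$. Then, for almost all $x$,
$$\limsup_n|f_n(x)-f(x)|\le3f_B(x)\int\Gamma\quad\text{a.s.}$$

**Proof :** Let $f_G=f-f_B$, and let $x$ be a Lebesgue point of both $f_G$ and $f_B$. Put
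$$\phi_i(y)=K\Big(\frac{x-\Phi(y)}{h_i}\Big)I_G(y),\qquad c_i=\frac1{\pi(G)}\int\phi_i\,d\pi .$$
By Lemma 3.1, $c_i/h_i^d\to f_G(x)/\pi(G)$. As $K$ is bounded, $\|\phi_i-c_iI_G\|^2\le\|\phi_i\|^2=O(h_i^d)$. So by Lemma 3.4(b) the sum $M_n=\sum_{i\le n}(\phi_i-c_iI_G)(\xi_i)$ satisfies $EM_n^2=O(g(n))$.

The weights $h_i^d$ are non-increasing with divergent sum. The ergodic theorem and summation by parts therefore give $\sum_{i\le n}h_i^dI_G(\xi_i)/g(n)\to\pi(G)$ a.s. Hence $\sum_{i\le n}c_iI_G(\xi_i)/g(n)\to f_G(x)$ a.s., and Lemma 3.2 shows that
$$\frac1{g(n)}\sum_{i=1}^n\phi_i(\xi_i)\to f_G(x)\quad\text{a.s.}\tag{3.3}$$

The remaining part of $g(n)f_n(x)$ lies between $0$ and
$$R_n=\sum_{i=1}^n\Gamma\Big(\frac{x-X_i}{h_i}\Big)I_B(\xi_i).$$
In view of (3.3) and $\int\Gamma\ge1$, it remains to prove that, for almost all $x$,
$$\limsup_nR_n/g(n)\le3f_B(x)\int\Gamma\quad\text{a.s.}\tag{3.4}$$
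We may do this under $P_G=P(\cdot\mid\xi_0\in G)$. Indeed, almost surely $\xi_s\in G$ for some $s\ge0$. Since $h_{s+i}\le h_i$, the sum $R_n$ is at most $s\gamma(0)$ plus the same sum formed from $\xi_{s+1},\xi_{s+2},\dots$

Let $0=\tau_0<\tau_1<\cdots$ be the times of the visits to $G$, and put
$$Z_k=\sum_{\tau_{k-1}<i\le\tau_k}\Gamma\Big(\frac{x-X_i}{h_k}\Big)I_B(\xi_i),\qquad Z_k'=\min\{Z_k,g(k)\}.$$
Every index $i$ in the $k$-th block satisfies $i\ge k$, so $R_n\le\sum_{k\le n}Z_k$. Under $P_G$ the blocks are identically distributed, and Kac's formula states that $E_G\sum_{i=1}^{\tau_1}u(\xi_i)=\int u\,d\pi/\pi(G)$ for $u\ge0$. Hence $E_G\tau_1<\infty$ and, by Lemma 3.1,
$$E_GZ_k/h_k^d\to a:=\frac{f_B(x)}{\pi(G)}\int\Gamma .\tag{3.5}$$

Apply Lemma 3.5 to the observations in the first block and take expectations. This gives
$$\int\sum_k\frac{E_G(Z_k')^2}{g^2(k)}\,dx\le8d\,(E_G\tau_1)\int\Gamma<\infty .$$
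Fix an $x$ at which the series under the integral converges. Then $\sum_kP_G(Z_k>g(k))<\infty$, so almost surely $Z_k=Z_k'$ for all large $k$.

By the strong Markov property, the conditional mean of $Z_k'$ given the process up to time $\tau_{k-1}$ is a function $w(\xi_{\tau_{k-1}})$. For $j<k$, its conditional mean given the process up to time $\tau_j$ is then $(T^{k-j-1}w)(\xi_{\tau_j})$. By Lemma 3.4(c),
$$|\operatorname{cov}(Z_j',Z_k')|\le\beta^{k-j-1}\big[E_G(Z_j')^2\,E_G(Z_k')^2\big]^{1/2},$$
and therefore
$$\operatorname{var}\Big(\sum_{k\le n}Z_k'\Big)\le\Big(1+\frac2{1-\beta}\Big)\sum_{k\le n}E_G(Z_k')^2 .$$

Let $n_l$ be the first $n$ with $g(n)\ge2^l$. Then $g(n_l)\sim2^l$ and $\sum_{l:n_l\ge k}g^{-2}(n_l)=O(g^{-2}(k))$. Consequently
$$\sum_lg^{-2}(n_l)\operatorname{var}\Big(\sum_{k\le n_l}Z_k'\Big)<\infty .$$
Together with (3.5) and $E_GZ_k'\le E_GZ_k$, this shows that $\limsup_lR_{n_l}/g(n_l)\le a$ a.s. By monotonicity, $\limsup_nR_n/g(n)\le2a$ a.s. Since $\pi(G)\ge5/6$, relation (3.4) follows.

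The last lemma is a form of the theorem of Rosenblatt (1972) on uniform ergodicity (see Bradley (2005), Section 3.1), combined with an argument familiar from Jones and Schmidt (1987). We prove the version that we need.

**Lemma 3.7 :** Let the process be ergodic and aperiodic but not strongly mixing. For each $t\in[0,1]$ there are sets $A_k$ with $\partial(A_k)\to0$ and $\pi(A_k\cap C)\to t\pi(C)$ for every measurable $C$.

**Proof :** Let $\Lambda$ be the set of limits of $\pi(A_k)$ along sequences with $\partial(A_k)\to0$. Consider such a sequence, with $\pi(A_k)\to t$. Since $\|HI_{A_k}-I_{A_k}\|\to0$, every weak limit point of $I_{A_k}$ is $H$-invariant and so equals the constant $t$. Thus $\pi(A_k\cap C)\to t\pi(C)$ for all $C$.

Taking intersections, we see that $\Lambda$ is closed under products. It is also a closed set, stable under $t\mapsto1-t$. If it contains some $t\in(0,1)$, it contains all the numbers $(1-t^r)^j$, which are dense in $[0,1]$. It therefore suffices to exclude the case $\Lambda=\{0,1\}$.

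In that case, for each $\delta>0$ there is a constant $c_\delta$ with $\pi(A)\pi(A^c)\le\delta+c_\delta\partial(A)$ for all $A$. Integrating over the level sets of real and imaginary parts gives
$$\operatorname{var}(w)\le8\delta+2c_\delta E|w(\xi_1)-w(\xi_0)|\quad\text{for complex }w\text{ with }|w|\le1.\tag{3.6}$$

By (2.1), $v(n)$ decreases to a limit $v>0$. Choose $0\le u_k\le1$ with $\operatorname{var}(H_{2k}u_k)\ge v-1/k$, and put $z_k=H_ku_k$. Then $\operatorname{var}(z_k)\to v$ and, for $0\le j\le k$,
$$E[z_k(\xi_j)-H_jz_k(\xi_0)]^2=\operatorname{var}(z_k)-\operatorname{var}(H_jz_k)\le v(k)-v+1/k\to0.\tag{3.7}$$
Along a subsequence, the processes $\{z_k(\xi_j)\}_j$ converge in law to a stationary process $V=\{V_j\}$ with values in $[0,1]$ and $\operatorname{var}(V_0)=v$. Let $\theta$ denote the shift.

We claim that for every Borel function $F$ with $|F|\le1$ there are functions $w_k$ on $S$, with $|w_k|\le1$, such that
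$$(w_k(\xi_0),w_k(\xi_1))\to(F(V),F(\theta V))\quad\text{in law}.\tag{3.8}$$
If $F$ is a continuous function of $V_0,\dots,V_J$, then by (3.7) we can take $w_k=F(z_k,Hz_k,\dots,H_Jz_k)$. Any other finite window of coordinates reduces to this case by stationarity. The general case follows by $L_1$-approximation and a diagonal choice.

By (3.6) and (3.8), $\operatorname{var}F(V)\le8\delta+2c_\delta E|F(\theta V)-F(V)|$ for all such $F$ and all $\delta$. In particular $V$ is ergodic. If its law had no atoms, the indicator of the lower half of a tall Rokhlin tower (Halmos (1956)) would violate this inequality. Hence the law of $V$ is uniform on one periodic orbit. Its length $p$ is at least 2, because $v>0$.

Put $\zeta=e^{2\pi i/p}$ and apply (3.8) to a function with $|F|=1$ and $F(\theta V)=\zeta F(V)$. Then $|w_k|\to1$ and $w_k(\xi_1)-\zeta w_k(\xi_0)\to0$ in probability. By (3.6), $\operatorname{var}(w_l\bar w_k)\to0$ as $k,l\to\infty$. Hence $\|w_l-c_{kl}w_k\|\to0$ for some constants with $|c_{kl}|\le1$, and so $\{w_k\}$ is relatively compact in $L_2(\pi)$. A limit point $w$ satisfies $|w|=1$ and $Hw=\zeta w$. It is a non-constant solution of $H_pw=w$, which is a contradiction.

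**Proof of Theorem 3.1 :** Clearly (A) $\Rightarrow$ (B) and (D) $\Rightarrow$ (E). Since $\int|f_n-f|=2\int(f-f_n)^+$, Fubini's theorem and dominated convergence give (A) $\Rightarrow$ (D) and (B) $\Rightarrow$ (E). Two implications remain.

*(C) $\Rightarrow$ (A).* Take $m$ with $\alpha(m)\le1/36$. For $1\le r\le m$, the sequence $\{\xi_{r+jm}\}_j$ is a stationary ergodic Markov process with transition operator $H_m$. The bandwidths $\{h_{r+jm}\}_{j\ge0}$ satisfy (C), by monotonicity. Lemma 3.6 applies to each of these $m$ processes with the same set $B$, and $\int f_B=\pi(B)\le6\alpha(m)$. For $n\ge m$, the estimator $f_n$ is a convex combination of the $m$ corresponding estimators. Hence
$$E\int\limsup_n|f_n(x)-f(x)|\,dx\le18\,\alpha(m)\int\Gamma .$$
Letting $m\to\infty$ gives (A).

*(E) $\Rightarrow$ (C).* Let $\varphi$ and $\chi$ be the characteristic functions of $f$ and $K$. Fix $t\ne0$ so small that $\varphi(t)\ne0$ and $\chi(h_1t)\ne0$, and put $Y_j=e^{it\cdot X_j}$. By (E),
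$$\frac1{g(n)}\sum_{j=1}^nh_j^d\chi(h_jt)Y_j\to\varphi(t)\quad\text{in probability}.\tag{3.9}$$
If $h_n\downarrow h>0$, taking expectations gives $\chi(ht)=1$. This is impossible, as $K$ is a density.

If $g(n)$ is bounded, then (3.9) expresses $Y_1$ almost surely as a function of $Y_2,Y_3,\dots$ Let $\mathcal F_s$ be the completed $\sigma$-field generated by $\xi_j$, $j\ge s$. Whenever $Y_1$ is $\mathcal F_s$-measurable, stationarity makes $Y_2,Y_3,\dots$ measurable with respect to $\mathcal F_{s+1}$, and then so is $Y_1$. By induction $Y_1$ is tail measurable. Strong mixing makes the tail $\sigma$-field trivial, so $Y_1$ is constant. This is impossible, as $X_1$ has a density. Hence (C) holds.

**Proof of Theorem 3.2 :** As in Adams and Nobel (1998), we confuse the uniform density with a rapidly oscillating one. To do this for a fixed process, we first average the estimator over a compact group.

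Identify $[0,1]^d$, by a measure preserving Borel bijection, with $\Omega=\{0,1\}^{\mathbb N}$ under the fair coin measure $\lambda$. Any two non-atomic standard probability spaces can be so identified (Kechris (1995), 17.41). Suppose that $\hat f_n$ is $L_1$-consistent in probability for every recoding into $\Omega$ with density at most 2.

Let $\omega\wedge\omega'\le\infty$ be the length of the longest common initial word of $\omega$ and $\omega'$. The automorphisms $\sigma$ of the rooted binary tree form a compact group, which acts on $\Omega$ and preserves $\lambda$. With $d\sigma$ its Haar measure, put
$$T_n(\omega_1,\dots,\omega_n)=\int\min\Big\{1,\int_\Omega|\hat f_n(x;\sigma\omega_1,\dots,\sigma\omega_n)-1|\,\lambda(dx)\Big\}d\sigma .$$
Two $n$-tuples with the same array $(\omega_i\wedge\omega_j)$ span isomorphic subtrees, and the isomorphism extends to the whole tree. Hence $T_n$ depends only on this array.

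For a recoding $\Phi$ put $F_n(\Phi)=ET_n(\Phi(\xi_1),\dots,\Phi(\xi_n))$. If $\Phi$ has density $f\le2$, then $\sigma\Phi$ is a recoding with density $f\circ\sigma^{-1}$. Consistency and dominated convergence give
$$F_n(\Phi)\to\int|f-1|\,d\lambda .\tag{3.10}$$

Let $\mathcal U$ be the set of recodings with $f=1$, taken modulo null sets, with the topology of convergence in $\pi$-measure. It is homeomorphic to the automorphism group of $(\Omega,\lambda)$ with the weak topology, and so is a Polish space (Kechris (1995), 17.46). If $\Phi_k\to\Phi$ in $\mathcal U$, then the arrays of the two samples of size $n$ coincide with probability tending to one, because the maps are one-to-one. Thus each $F_n$ is continuous on $\mathcal U$.

By (3.10), the closed sets $\{\Phi:F_n(\Phi)\le1/2\text{ for all }n\ge N\}$, $N\ge1$, cover $\mathcal U$. By Baire's theorem one of them has an interior point $\Phi_0$. So there are $N$ and $l$ such that
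$$F_n(\Phi)\le1/2\ \text{ whenever }n\ge N\text{ and }\Phi\in\mathcal U\text{ has the same first }l\text{ digits as }\Phi_0.\tag{3.11}$$

Obtain $\Psi$ from $\Phi_0$ by inserting a zero after the $l$-th digit. This is a recoding with density $2I(\omega_{l+1}=0)$. By (3.10) we can fix $n\ge N$ with $F_n(\Psi)>3/4$. Next fix $L>l$ so that, with probability at least $7/8$, any two distinct points among $\xi_1,\dots,\xi_n$ are separated by the first $L$ digits of $\Phi_0$.

These $L$ digits divide $S$ into $2^L$ cells. Apply Lemma 3.7 with $t=1/2$ and alter the resulting sets by sets of small measure. We obtain a set $A$ which contains exactly half the measure of each cell and satisfies $2n\partial(A)\le1/8$.

Insert the digit $I_A$ after the $l$-th of the first $L$ digits of $\Phi_0$. The resulting word of length $L+1$ is uniformly distributed. Mapping each of its level sets isomorphically onto the corresponding cylinder of $\Omega$, we obtain some $\Phi\in\mathcal U$ which begins with this word.

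With probability at least $3/4$, the above separation holds and $I_A(\xi_1)=\dots=I_A(\xi_n)$. On this event the samples given by $\Phi$ and $\Psi$ have the same array. Hence $F_n(\Phi)\ge F_n(\Psi)-1/4>1/2$, contrary to (3.11).

**Proof of Theorem 3.3 :** (i) Let $K_i=K((x-X_i)/h_i)$. By Lemma 3.1, $EK_i/h_i^d\to f(x)$ and $EK_i^2=O(h_i^d)$. For $i<j$ we have $|\operatorname{cov}(K_i,K_j)|\le|H_{j-i}|_2(EK_i^2\,EK_j^2)^{1/2}$, and $|H_n|_2$ decreases geometrically. Thus $\operatorname{var}(\sum_{i\le n}K_i)=O(g(n))$, and Lemma 3.2 applies.

(ii) We show first that
$$\text{for each }\delta\in(0,\tfrac12)\text{ there is a set }A\text{ with }0<\pi(A)\le\delta\text{ and }\partial(A)\le\delta\pi(A).\tag{3.12}$$
If the process is not strongly mixing, this follows from Lemma 3.7. Suppose then that it is strongly mixing and that (3.12) fails for some $\delta$. Choose $m$ with $\alpha(m)\le\delta/4$. For $\delta<\pi(A)\le1/2$,
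$$m\,\partial(A)\ge P(\xi_0\in A,\xi_m\notin A)\ge\delta/4 .$$
So there is a $\kappa>0$ with $\partial(A)\ge\kappa\pi(A)$ whenever $\pi(A)\le1/2$. Apply Lemma 3.3 with $G=S$ and with $Q$ the symmetrized law of $(\xi_0,\xi_1)$. For real $u$ this gives
$$\operatorname{var}(u)\le\kappa^{-2}E[u(\xi_1)-u(\xi_0)]^2 .\tag{3.13}$$

Since the $G_2$-condition fails, $H$ has spectral radius one on the complex functions of mean zero. A boundary point of the spectrum is an approximate eigenvalue. Hence there are a number $\zeta$ with $|\zeta|=1$, and functions $u_k$ of mean zero and norm one, such that $\|Hu_k-\zeta u_k\|\to0$. It follows that $E|u_k(\xi_1)-\zeta u_k(\xi_0)|^2\to0$.

Now (3.13), applied to $|u_k|$, shows that $|u_k|\to1$ in $L_2(\pi)$. So $\|u_k-w_k\|\to0$ for some $w_k$ with $|w_k|=1$. Applying (2.1) to the real and imaginary parts of $w_k$, we get
$$1=\lim_k\operatorname{var}(H_nu_k)=\lim_k\operatorname{var}(H_nw_k)\le8\alpha(n)$$
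for every $n$. This contradiction proves (3.12).

Put $t_k=k!$. By (3.12) we can choose sets $A_k$ successively, with measures $b_k>0$, so that
$$\partial(A_k)\le b_k/t_k^3,\qquad b_{k+1}\le b_k/(2t_k^3).$$
Let $C_k=\bigcup_{j\ge k}A_j$. Take a measure preserving recoding onto $[-\frac12,\frac12]^d$ which maps each $C_k$, up to null sets, onto the centred cube of volume $\pi(C_k)$. Put $n_0=0$, $n_k=\lceil t_k^2/b_k\rceil$ and
$$h_i^d=b_k/t_k\quad\text{for }n_{k-1}<i\le n_k .$$
Then $h_i\downarrow0$, $g(n_k)\ge t_k$ and $g(n_{k-1})\le2\sum_{j<k}t_j=o(t_k)$. In particular (C) holds.

Let $E_k$ be the event that none of $\xi_1,\dots,\xi_{n_k}$ lies in $C_k$. Then
$$P(E_k^c)\le b_k+n_k\partial(A_k)+n_k\sum_{j>k}b_j\le b_k+4/t_k\to0 .$$
Since $\pi(C_k)\ge b_k$, on $E_k$ we have $|X_i|/h_i\ge\frac12t_k^{1/d}$ for $n_{k-1}<i\le n_k$. As $f\le1$,
$$E\big[f_{n_k}(0)I_{E_k}\big]\le\frac{g(n_{k-1})}{g(n_k)}+\int_{|u|\ge\frac12t_k^{1/d}}K(u)du\to0 .$$
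Hence $f_{n_k}(0)\to0$ in probability, although $f=1$ near the origin. This completes the proof.

**Remark 3.1 :** Theorem 3.1 covers processes which mix arbitrarily slowly and are not Harris recurrent. Let $\{N_n\}$ be a stationary irreducible aperiodic chain on the integers whose coefficients $\alpha(n)$ tend to zero as slowly as desired. Let $\{U_n\}$ be an independent stationary chain on $[0,1]$ in which, at each step, each binary digit is independently replaced by a fresh fair digit with probability $1/2$. For $\{U_n\}$ one has $|H_1|_2=1/2$, and every $n$-step transition law is singular with respect to Lebesgue measure. Thus $X_n=N_n+U_n$ is a strongly mixing Markov process with a marginal density and singular transition laws, and it mixes no faster than $\{N_n\}$.

**Remark 3.2 :** Aperiodicity cannot be dropped from Theorem 3.2. Suppose the process runs cyclically through $p>1$ classes and its $p$-step process is strongly mixing on each. The process is not strongly mixing, but (C) still implies (A) and (D). To see this, condition on the class of $\xi_0$ and apply Theorem 3.1 to each residue class of times modulo $p$. The weights of these $p$ parts of $f_n$ tend to $1/p$.

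## BIBLIOGRAPHY

Adams, T.M. and Nobel, A.B. (1998). "On density estimation from ergodic processes", *Ann. Probab.* **26**, 794-804.

Athreya, K.B. and Atuncar, G.S. (1998). "Kernel estimation for real-valued Markov chains", *Sankhyā Ser. A* **60**, 1-17.

Bradley, R.C. (2005). "Basic properties of strong mixing conditions. A survey and some open questions", *Probability Surveys* **2**, 107-144.

Dedecker, J., Merlevède, F. and Rio, E. (2019). "Criteria for Borel-Cantelli lemmas with applications to Markov chains and dynamical systems", arXiv:1904.01850.

Deheuvels, P. (1974). "Estimation séquentielle de la densité", Thesis, Université de Paris VI.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*, John Wiley, New York.

Etemadi, N. (1983). "Stability of sums of weighted nonnegative random variables", *J. Multivariate Analysis* **13**, 361-365.

Györfi, L. (1981). "Strongly consistent density estimate from ergodic sample", *J. Multivariate Analysis* **11**, 81-84.

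Györfi, L. and Lugosi, G. (1992). "Kernel density estimation from ergodic sample is not universally consistent", *Comput. Statist. Data Anal.* **14**, 437-442.

Györfi, L. and Masry, E. (1990). "The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples", *IEEE Trans. Information Theory* **36**, 531-539.

Halmos, P.R. (1956). *Lectures on Ergodic Theory*, Mathematical Society of Japan, Tokyo.

Jones, V.F.R. and Schmidt, K. (1987). "Asymptotically invariant sequences and approximate finiteness", *Amer. J. Math.* **109**, 91-114.

Kechris, A.S. (1995). *Classical Descriptive Set Theory*, Springer-Verlag, New York.

Kipnis, C. and Varadhan, S.R.S. (1986). "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions", *Comm. Math. Phys.* **104**, 1-19.

Lawler, G.F. and Sokal, A.D. (1988). "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality", *Trans. Amer. Math. Soc.* **309**, 557-580.

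Marrakchi, A. (2018). "Strongly ergodic actions have local spectral gap", *Proc. Amer. Math. Soc.* **146**, 3887-3893.

Masry, E. (1986). "Recursive probability density estimation for weakly dependent stationary processes", *IEEE Trans. Information Theory* **32**, 254-267.

Mishra, M.N. and Prakasa Rao, B.L.S. (1995). "On $L_1$-consistency of kernel-type density estimator for stationary Markov processes", *Commun. Statist. Theory Meth.* **24**, 581-591.

Rosenblatt, M. (1970). "Density estimates and Markov sequences", In *Nonparametric Techniques in Statistical Inference* (Ed. M.L. Puri), Cambridge Univ. Press, 199-213.

Rosenblatt, M. (1972). "Uniform ergodicity and strong mixing", *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **24**, 79-84.

Roussas, G.G. (1969). "Nonparametric estimation in Markov processes", *Ann. Inst. Statist. Math.* **21**, 73-87.

Stein, E.M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton Univ. Press, Princeton.

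Tran, L.T. (1989). "Recursive density estimation under dependence", *IEEE Trans. Information Theory* **35**, 1103-1108.

Yakowitz, S. (1989). "Nonparametric density and regression estimation for Markov sequences without mixing assumptions", *J. Multivariate Analysis* **30**, 124-136.
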